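# Finding the Top-Ranked Object with Subquadratically Many Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the best of $n$ objects in $\mathbb{R}^d$ when the only available queries compare two of the objects. The objects lie on the grid $\{0,\dots,B\}^d$. They are ranked by distance from an unknown reference point, or by an unknown linear score, whose coordinates are arbitrary real numbers. We show that $\tilde O\big((d\log(2dB))^{9/5}\big)$ adaptively selected comparisons identify the best object exactly, with high probability, for every set of objects and every reference. The bound does not depend on $n$. In particular, a minimum-weight member of any family of subsets of a $d$-element set can be found with $\tilde O(d^{9/5})$ comparisons between members. This improves the $\tilde O(d^2)$ bound of Cohen-Addad et al. The proof combines a count of the possible score functions near their optimum with a potential that trades additive dimension against entropy.

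## 1 Introduction

Jamieson and Nowak [1] asked how much a low-dimensional embedding reduces the number of pairwise comparisons needed to learn a preference. For the full ranking, the worst case is discouraging: they showed that $n-1$ comparisons can be necessary in the plane. They therefore studied a uniformly random ranking.

Often the goal is the first object in the ranking, as in their example of choosing among millions of eyeglass prescriptions. For this goal a worst-case theory exists, provided the objects have bounded precision. Sorting $\tilde O(d)$ random objects rules out half of the candidates [2, 3]. There may be exponentially many candidates, so this method takes $\tilde O(d^2)$ comparisons [4]. Learning the score to a fixed precision does not avoid the difficulty. Real weights can have about $d$ separate orders of magnitude, and the identity of the best object can depend on all of them.

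We show that the quadratic cost can always be avoided.

### 1.1 Problem statement

Let $X$ be a known set of $n\ge2$ objects. We make two assumptions.

**A1 Embedding.** $X\subseteq\{0,1,\dots,B\}^d$. For an unknown $w\in\mathbb{R}^d$, object $x$ precedes object $y$, written $x\prec y$, exactly when $w\cdot x<w\cdot y$.

**A2 Consistency.** A query names two objects of $X$ and correctly reports which precedes the other.

We assume there are no ties. If ties are reported, breaking them lexicographically amounts to perturbing $w$. Ranking grid points $p$ by distance from a reference $v\in\mathbb{R}^d$, as in [1], is a special case: take $x=(p,\|p\|^2)$ and $w=(-2v,1)$.

**Definition 1.** The first object in the ranking is $x^*=x^*(w)$. The *gap* of $x$ is $g_w(x)=w\cdot(x-x^*)\ge0$. We write $g$ when $w$ is understood.

Put
$$k=\lceil C_0\,d\log(2dB)\rceil ,$$
where $C_0$ is a large absolute constant. In particular, $k$ may be assumed large. Logarithms are binary, and $\tilde O$ hides powers of $\log k$. The lifting of distances to linear scores changes $k$ by a constant factor.

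Our main result (Theorem 2) is that $x^*$ can be found with probability $1-\delta$ using $\tilde O(k^{9/5})\log(2/\delta)$ comparisons, for every $X$ and every $w$.

By the minimax theorem, it suffices to treat $w$ as drawn from an arbitrary known prior. The algorithm for that case is in Figure 1. It uses the parameters
$$\theta=k^{-1/5},\qquad \rho=k^{-4/5},\qquad \xi=k^{-5},\qquad \eta=\frac1{60k},\qquad \kappa=(1+\eta)^2 ,$$
and the additive dimension $\dim(\cdot)$ defined in Section 3.3.

> **Query Selection Algorithm**
>
> input: the objects $X$ and a prior on $w$
>
> initialize: live set $S=X$, shortlist $L=\emptyset$
>
> At all times, $\pi$ is the prior conditioned on the answers so far and on $x^*\in S$, and $\mu$ is the law of $x^*$ under $\pi$.
>
> Repeatedly perform the first step that applies:
>
> 1. *Shortlist.* If $\mu(x)\ge\xi$ for some $x$, move $x$ from $S$ to $L$.
> 2. *Prune.* If some nonempty $S'\subset S$ has $\dim S-\dim S'>10k\,\mu(S\setminus S')$, replace $S$ by $S'$.
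> 3. *Query.* If some pair is undecided (Section 3.1), compare it.
> 4. *Sweep.* Otherwise perform a sweep (Section 4.3).
>
> Stop when $\pi$ is undefined or a budget in the proof of Theorem 2 is exhausted.
>
> output: the best object in $L$, found by Lemma 3

*Figure 1: Sequential algorithm for finding the top-ranked object.*

Each kind of step has its own measure of progress.

- A query reveals $\rho$ bits about an approximation to $g$ that has only $\tilde O(k)$ bits in total.
- Pruning ensures that a fraction $\theta$ of the candidates accounts for only $O(\theta k)$ dimensions. A sweep can then work through the scales occupied by the worst-looking candidates at a cost of $\tilde O(\theta k)$ per scale.
- When no pair is undecided, the plausible scores nearly agree on a common order, yet each has its own best object as an outlier. We show that this forces every sweep to lower a potential of size at most $k$ by about $k^{1/5}$.

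## 2 Motivation and related work

Comparisons between actual objects are the natural queries when a person must judge the alternatives, or when only feasible solutions can be evaluated. If arbitrary linear queries are allowed, the entire ranking can be found with about $d\log n$ of them [5]. Such queries compare synthetic objects and are not available here.

For comparisons between actual objects, [1] claimed an average cost of $O(d\log n)$ for the full ranking. Bodini [6] observed that a lemma in that analysis is false, and showed that the algorithm of [1] can need order $d^{3/2}\log n$ comparisons. We do not use the average-case results of [1].

The closest work is that of Cohen-Addad et al. [4]. Building on the inference dimension of Kane, Lovett, Moran and Zhang [2, 3], they find the optimum of any $X\subseteq\{0,1\}^d$ with $O(d\log^2 d\,\log n)=\tilde O(d^2)$ comparisons. They obtain better bounds for small integer weights and for special families such as matroid bases. Zhang, Tatti and Gionis [7] use inference of the same kind to find an approximately best object. Our bound is exact and restricts neither the weights nor the family.

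Several ingredients are borrowed. Lemma 3, and the sampling argument in Lemma 5, come from [2, 3]. Lemma 4 is a cutting-plane argument with a padded volume, a device from contextual search [8]. The search-path test in Lemma 7 follows the monotonicity tester of [9]. Counting the flags of a lattice polytope by volume, as in Lemma 1, is classical; see [10]. Measuring progress by information about the optimum is familiar from [11]. The contributions here are the descent procedure (Lemma 6), the progress argument (Lemmas 8 and 9), and their combination with pruning.

## 3 Geometry of the top of a ranking

After deleting coordinates if necessary, we may assume that $X$ affinely spans $\mathbb{R}^d$. By Cramer's rule, every realizable ranking is realized by an integer vector with entries of size $2^{O(k)}$. Fix one such vector for each ranking, and call the resulting finite set $\mathcal W$. From now on $w\in\mathcal W$. Thus every nonzero gap lies in $[1,2^{O(k)}]$.

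### 3.1 Counting the possible gap functions

There can be $2^{\Omega(d^2)}$ rankings. Up to a small relative error, there are far fewer gap functions. The next lemma is proved in Appendix A.1.

**Lemma 1.** *There is a map $w\mapsto\hat g_w$ that takes at most $2^{O(k\log k)}$ values, each a function on $X$, such that $\hat g_w\le g_w\le(1+\eta)\hat g_w$.*

**Definition 2.** A pair $x,y$ is *undecided* under $\pi$ if both of the events $g(x)>\kappa g(y)$ and $g(y)>\kappa g(x)$ have probability greater than $\rho$.

**Corollary 1.** *The answer to an undecided pair carries at least $\rho$ bits of mutual information about $\hat g_w$.*

*Proof.* If $g(x)>\kappa g(y)$, then $\hat g(x)>(1+\eta)\hat g(y)$. This inequality in turn implies $y\prec x$. So for each of the two answers, with probability greater than $\rho$ the value of $\hat g$ forces that answer. One answer has probability at most $1/2$. Whenever $\hat g$ forces it, the conditional law of the answer is at relative entropy at least one bit from its unconditional law. ∎

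### 3.2 Lower bounds on query complexity

The following bounds are elementary. The second adapts a construction from [2] and shows that some restriction on the precision of the objects is necessary.

**Theorem 1.** *Finding $x^*$ with probability $2/3$ can require $\Omega(d\log(B+1))$ comparisons for distance rankings on $\{0,\dots,B\}^d$. With no bound on $B$, it can require $\Omega(n)$ comparisons for linear scores in dimension three.*

*Proof.* For the first claim, let the objects be the whole grid. Each of the $(B+1)^d$ objects is nearest to some reference, and a comparison returns one bit.

For the second, take $x_i=(3n^2)^i(1,i,i^2)$ for $1\le i\le n$. Choose $j$ uniformly, and choose $w$ with $w\cdot(1,i,i^2)=(i-j)^2-\tfrac12$. Then $x_j$ is first and the other objects appear in index order. A comparison that avoids $x_j$ therefore has a fixed answer. ∎

### 3.3 Inferring comparisons

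**Definition 3.** A *signed sum* of a sequence of vectors is a linear combination with coefficients in $\{-1,0,1\}$. A sequence is *dissociated* if only its trivial signed sum is zero. For nonempty $C\subseteq X$, the *additive dimension* $\dim C$ is the greatest length of a dissociated sequence in $C-C$.

Additive dimension is monotone under inclusion.

**Lemma 2.** *We have $\dim X<k$. If a dissociated sequence in $C-C$ cannot be extended within $C-C$, then every vector of $C-C$ is a signed sum of it.*

*Proof.* A dissociated sequence of length $k$ would have $2^k$ distinct subset sums in $\{-kB,\dots,kB\}^d$. This is impossible for our choice of $k$. For the second claim, appending a vector creates a relation in which that vector has coefficient $\pm1$. ∎

The remaining lemmas of this section are proved in Appendices A.2–A.4.

**Lemma 3** [2, 3]. *Let $t\in X$, let $\nu$ be a distribution on $X$, and let $0<\varepsilon\le1$. With $\tilde O(k)\log(2/\varepsilon)$ expected comparisons, one can determine without error how $x$ compares with $t$ for all $x$ outside a set of $\nu$-mass less than $\varepsilon$. Consequently, the best of $N$ given objects can be found with $\tilde O(k)\log^2(2N)$ expected comparisons.*

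We also need inference whose cost depends only on the number of directions that matter at the current scale. Let $1\le m\le2k$ and $\gamma\in\{k^{-4},k^{-8}\}$. Suppose each object $x$ of a set $Y$ comes with a known vector $c(x)\in[-1,1]^m$.

**Definition 4.** The set $Y$ *fits at scale* $s$ if there are $b\in\mathbb{R}$ and $u\in[-s,s]^m$ such that
$$|g(x)-b-c(x)\cdot u|\le\gamma s\qquad\text{for all }x\in Y.$$

The next two procedures are not told $s$, $b$ or $u$. Their cost bounds hold whether or not the sets fit. Their guarantees hold for every $w\in\mathcal W$ consistent with the answers they receive.

**Lemma 4.** *Let $Y_1,\dots,Y_J$ be disjoint sets of objects with such vectors. With $O(m\log k)$ comparisons in total, one can partition each $Y_j$ into $k^{O(1)}$ groups with the following property. If $Y_1\cup\dots\cup Y_j$ fits at scale $s$, then the gaps within each group of $Y_j$ differ by at most $53m\gamma s$.*

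**Lemma 5.** *With $\tilde O(m)$ expected comparisons, one can sort a set of* anchors *in $Y$ and assign an anchor $a(x)$ to each $x\in Y$ with the following property. If $Y$ fits at scale $s$, then*
$$|g(x)-g(a(x))|\le\tfrac12\,g(a(x))+k^2\gamma s\qquad\text{for all }x\in Y. \tag{1}$$

## 4 Analysis of the sequential algorithm

### 4.1 Descending to the scale of a given object

Suppose the objects known to precede $t$ account for all but $r$ dimensions of the live set. At scales far above $g(t)$, the problem is then essentially $r$-dimensional. Comparisons need not reveal when the scale of $g(t)$ has been reached. We therefore descend optimistically and check many steps at once.

**Lemma 6.** *Let $t\in U\subseteq S$ and $x^*\in S$. Suppose that every object of $U$ equals or precedes $t$, and that $\dim S-\dim U\le r$, where $1\le r\le k$. There is a procedure that returns a set $S'$ with $x^*\in S'\subseteq S$, and a total preorder $\trianglelefteq$ on $S'$, such that*
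$$x\trianglelefteq x^*\quad\Longrightarrow\quad g(x)\le g(t)/2 .$$
*It runs in at most $1+2r(\dim S-\dim S')/k$ batches, each using $\tilde O(k)$ expected comparisons.*

*Proof.* Write $\Gamma=g(t)$. A batch starts from a set $S_0$ containing $U$ and $x^*$; in the first batch, $S_0=S$. It constructs sets $S_0\supset S_1\supset\cdots$, all containing $U$. Put $G_i=\max_{S_i}g$, and call level $i$ *tall* if $G_i>k^5\Gamma$. These notions depend on $w$. Primes denote the same quantities for another $w'\in\mathcal W$.

*One level.* Fix a longest dissociated sequence in $U-U$. Extend it, by at most $r$ vectors, to a sequence that cannot be extended in $S_i-S_i$. By Lemma 2, each $x-t$ with $x\in S_i$ is a signed sum of the extended sequence. Let $c(x)$ list its coefficients on the added vectors, padded with zeros to length $r$.

The original vectors have scores at most $\Gamma$ in absolute value, and the added vectors at most $G_i$. So if the level is tall, $S_i$ fits at scale $G_i$ with $\gamma=k^{-4}$. Apply Lemma 5, at a cost of $\tilde O(r)$.

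If the level is tall for no $w'$ consistent with the answers, stop constructing levels. Otherwise, let $a^*$ be the last anchor for which some consistent $w'$ makes the level tall and satisfies
$$g'(a^*)\le G_i'/(10k).$$
Such an anchor exists, because $a(t)$ qualifies by (1). Set
$$S_{i+1}=U\cup\{x\in S_i:a(x)\preceq a^*\}.$$

For the witness $w'$, inequality (1) gives $g'\le G_i'/(5k)$ on $S_{i+1}$. On the other hand, some vector of $S_i-S_i$ has $w'$-score at least $G_i'-\Gamma'>G_i'/5$. This vector extends every dissociated sequence in $S_{i+1}-S_{i+1}$. Hence
$$\dim S_{i+1}<\dim S_i . \tag{2}$$
If the level is tall for the true $w$, the choice of $a^*$ and (1) give
$$g(x)\ge\frac{G_i}{20k}-\frac{G_i}{k^2}>\Gamma\qquad\text{for all }x\in S_i\setminus S_{i+1}. \tag{3}$$

*Checking a batch.* Construct $J=\lfloor k/r\rfloor$ levels, or fewer if the construction stops. The sequence for $U$ and the vectors added at all these levels number at most $2k$. Use all of them as coordinates. Each discarded object $x\in S_i\setminus S_{i+1}$ then has an exact representation of $x-t$ that involves only the sequence for $U$ and the vectors of level $i$.

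Apply Lemma 4 with $\gamma=k^{-8}$ to the sets $S_i\setminus S_{i+1}$, in order of decreasing $i$. If level $i$ is not tall, then neither is any later level. In that case the objects discarded at levels $i$ and later fit at scale $k^5\Gamma$, so gaps within a group of level $i$ differ by at most $\Gamma/2$.

Choose one representative of each group. Compare all $k^{O(1)}$ representatives with $t$ using Lemma 3. Say that a level *passes* if all its representatives have gap greater than $\Gamma$. Two facts follow.

- A level that passes has not discarded $x^*$. This follows from (3) if the level is tall, and from the bound $\Gamma/2$ if it is not.
- A level that fails is not tall, by (3).

If some level fails, let $i$ be the first such level and take $S'=S_i$. If all levels pass and the construction stopped at $S_i$, take $S'=S_i$. Otherwise start a new batch from $S_J$.

By (2), every batch but the last lowers the dimension by at least $J\ge k/(2r)$. Each batch costs $\tilde O(Jr+k)=\tilde O(k)$. At the end, $x^*\in S'$ and $g\le k^5\Gamma$ on $S'$.

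*The preorder.* Use a longest dissociated sequence in $S'-S'$ as coordinates. Then $S'$ fits at scale $k^5\Gamma$. Apply Lemma 5 with $\gamma=k^{-8}$, and order the objects by their anchors. The additive error in (1) is $\Gamma/k$, so $g(a(x^*))\le2\Gamma/k$. Thus $x\trianglelefteq x^*$ implies $g(x)\le4\Gamma/k\le\Gamma/2$. ∎

### 4.2 The structure of the posterior when no pair is undecided

For Lemmas 7–9, fix a state in which the algorithm performs a sweep. Every atom of $\mu$ then has mass less than $\xi$, and no pair is undecided. The next lemma says that almost all plausible gap functions are nearly monotone along one common order. It is proved in Appendix A.5.

**Lemma 7.** *The support of $\mu$ has an ordered partition into $k^{O(1)}$* slices*, each of mass at most $\xi$. For each $w$ there is a function $F_w\ge0$, constant on each slice and nondecreasing along the slices, with the following property. Call $x$* regular *for $w$ if*
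$$\Big(1-\frac1{10k}\Big)F_w(x)\le g_w(x)\le F_w(x),$$
*and put $\iota(x)=\pi\{w:x\text{ is not regular for }w\}$. Then, for some $\bar\rho=\Theta(\rho\log k)$,*
$$\mathbb{E}_{x\sim\mu}\,\iota(x)\le\bar\rho,\qquad \mu\{x:\iota(x)>\bar\rho\}=O(k^{-2}).$$

**Definition 5.** A pair $(w,x)$ is a *dip* if $F_w(x)>0$, $g_w(x)\le F_w(x)/2$, and $\iota(x)\le\bar\rho$.

The next lemma shows that a set containing dips for many different scores has a sizeable subset of much smaller dimension.

**Lemma 8.** *Let $C\subseteq X$ have positive mass. Suppose there is a distribution on dips $(w,x)$ with $x\in C$ whose two marginals are bounded pointwise by $500\,\pi(w)/\theta^2$ and $3\mu(x\mid C)/\theta$. Then some $C'\subseteq C$ satisfies*
$$\mu(C'\mid C)\ge k^{-O(1)},\qquad \dim C-\dim C'=\Omega\big(k^{2/5}/\log k\big).$$

*Proof.* Let $\nu$ be the marginal law of $x$, and let $s_0$ be a median slice for $\nu$. Put $p=1000\bar\rho/\theta^2$ and
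$$M=\lfloor1/(20p)\rfloor=\Theta(k^{2/5}/\log k).$$
Draw $M$ independent dips $(w_i,x_i)$, each conditioned on $x_i$ lying in $s_0$ or a later slice. Any fixed object in the support of $\nu$ is irregular for $w_i$ with probability at most $p$.

Call $(i,j)$ a conflict if $i\ne j$ and $x_j$ is irregular for $w_i$. The expected number of conflicts is at most $M/20$. The expected $\nu$-mass of the objects irregular for some $w_i$ is at most $1/20$. By Markov's inequality, we can fix an outcome in which these quantities are at most $M/4$ and $1/4$.

The objects in slices up to $s_0$ that are regular for every $w_i$ have $\nu$-mass at least $1/4$. So there is one such slice in which the objects of $C$ regular for every $w_i$ have $\nu$-mass $k^{-O(1)}$. Let $C'$ be this set of objects. The bound on $\nu$ gives $\mu(C'\mid C)\ge k^{-O(1)}$.

Delete one index from each conflict. Number the $m\ge3M/4$ remaining dips in slice order. For $i<m$, put
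$$\delta_i=x_{i+1}-x_i,\qquad f_i=F_{w_i}(x_{i+1})>0 .$$
Regularity and the definition of a dip give
$$w_i\cdot\delta_i\ge0.4f_i,\qquad \sum_{j\le i-2}|w_i\cdot\delta_j|\le1.1f_i,\qquad |w_i\cdot\delta|\le\frac{f_i}{10k}\quad(\delta\in C'-C'). \tag{4}$$
For the middle inequality, the increments of $F_{w_i}$ telescope to at most $f_i$. Each of the fewer than $k$ terms has an additional error of at most $f_i/(10k)$.

Select each even index $i<m$ independently with probability $1/20$. Retain a selected index $i$ if the sum of $|w_i\cdot\delta_j|$ over selected $j<i$ is at most $0.2f_i$. By (4) and Markov's inequality, a selected index is retained with probability at least $0.7$. So in some outcome $\Omega(M)$ indices are retained.

Append the retained $\delta_i$ to a longest dissociated sequence in $C'-C'$. We claim that the result is dissociated. A nontrivial relation would involve some $\delta_i$. Take the largest such $i$ and apply $w_i$. The term $\delta_i$ contributes at least $0.4f_i$ in absolute value. All other terms together contribute at most $0.2f_i+0.1f_i$, a contradiction. Hence $\dim C\ge\dim C'+\Omega(M)$. ∎

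### 4.3 The progress made by a sweep

A *sweep* has three steps.

1. Draw $\lceil1/(300\theta)\rceil$ objects independently from $\mu$, and find the worst of them, $t$.
2. Apply Lemma 3 with $\nu=\mu$ and $\varepsilon=\theta$. Let $U$ consist of $t$ and the objects of $S$ found to precede it.
3. If $\mu(S\setminus U)>1501\,\theta$, abort the sweep. Otherwise apply Lemma 6 with $r=\lceil15010\,\theta k\rceil$, and replace $S$ by $S'$.

The hypothesis $\dim S-\dim U\le r$ of Lemma 6 holds because the pruning step did not apply.

To measure progress, put $\Lambda=k^{2/5}/\log^3k$ and define
$$\Psi(\mu)=\min_{\mathcal Z}\ \sum_{C\in\mathcal Z}\mu(C)\Big(\dim C+\Lambda\log\frac1{\mu(C)}\Big),$$
where the minimum is over partitions $\mathcal Z$ of $X$. The partition with one part shows that $0\le\Psi\le k$.

Fix a minimizing partition, and let $Z$ be the part containing $x^*$. For any observation $\tau$, we may reuse this partition for the conditional law of $x^*$. This gives
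$$\mathbb{E}\,\Psi\big(\mu(\cdot\mid\tau)\big)\le\Psi(\mu)-\Lambda\,I(Z;\tau). \tag{5}$$

Splitting a part cannot improve a minimizing partition. Let $C$ be a part, and let $C'\subseteq C$ have $\alpha=\mu(C'\mid C)>0$. The binary entropy of $\alpha$ is at most $\alpha\log(e/\alpha)$, so
$$\dim C-\dim C'\le\Lambda\log(e/\alpha). \tag{6}$$

**Lemma 9.** *Let $\tau$ be the transcript of a sweep, including its random choices, with $w\sim\pi$. Then $I(Z;\tau)\ge\theta/100$.*

*Proof.* Suppose not. Let $E$ be a union of final slices with $\theta\le\mu(E)\le\theta+\xi$. Draw $(w,\tau)$ conditioned on $x^*\in E$. Then, independently of $w$ given $\tau$, draw $x'$ from the law of $x^*$ given $\tau$ and $x^*\in E$. Write $\mathbb{Q}$ for this joint law, and $\mathbb{P}$ for the unconditioned law of $(w,\tau)$.

Under $\mathbb{Q}$, the objects $x^*$ and $x'$ are independent and identically distributed given $\tau$. So, given any transcript of a sweep that does not abort, $x'\trianglelefteq x^*$ with probability at least $1/2$. In that event Lemma 6 gives $g(x')\le g(t)/2$. We now exclude several events of small $\mathbb{Q}$-probability.

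(a) *The sweep aborts.* This requires $\mu\{x:t\prec x\}>1500\theta$. For every $w$, its probability is at most $(1-1500\theta)^{1/(300\theta)}<0.01$.

(b) *The objects irregular for $w$ have $\mu$-mass greater than $\theta$.* By Lemma 7 and Markov's inequality, this has probability at most $\bar\rho/\theta^2=o(1)$.

(c) *Event (b) does not occur, but some object drawn in step 1 is irregular for $w$ or lies in $E$.* This has probability at most $\lceil1/(300\theta)\rceil(2\theta+\xi)\le0.01$.

(d) $\iota(x')>\bar\rho$. Since $x'$ has law $\mu(\cdot\mid E)$, this has probability $o(1)$.

(e) $\mathbb{P}(x^*\in E\mid\tau)<\theta/100$. This has probability at most $0.01$.

(f) *The part $C$ containing $x'$ satisfies $\mathbb{P}(Z=C\mid\tau)>2\mu(C)$.* We have $z\ln z-z+1\ge0$ for all $z\ge0$, and $z\ln z-z+1\ge0.19z$ for $z\ge2$. Hence the $\mathbb{P}$-probability that $Z$ is such a part is at most $4I(Z;\tau)$. Under $\mathbb{Q}$, the pairs $(\tau,x')$ and $(\tau,x^*)$ have the same law. So this event has probability at most $0.04$.

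Let $\mathcal G$ be the event that none of (a)–(f) occurs and $x'\trianglelefteq x^*$. Then $\mathbb{Q}(\mathcal G)\ge0.4$.

On $\mathcal G$, the object $t$ is regular and lies in a slice before $E$, so $g(t)\le F_w(x')$. Also $F_w(x')>0$, because some regular object other than $x^*$ lies before $E$. Hence $(w,x')$ is a dip on $\mathcal G$.

Since (e) and (f) are excluded, every $w_0\in\mathcal W$ and every part $C$ satisfy
$$\mathbb{Q}(\mathcal G,\ w=w_0,\ x'\in C)\le\mathbb{Q}(w=w_0)\,\frac{2\mu(C)}{\theta/100}\le\frac{200\,\pi(w_0)\,\mu(C)}{\theta^2}.$$
We also have $\mathbb{Q}(x'=x)\le\mu(x)/\theta$ for every $x$.

Choose a part with $\mathbb{Q}(\mathcal G,\ x'\in C)\ge0.4\,\mu(C)>0$. Conditioned on $\mathcal G$ and $x'\in C$, the law of $(w,x')$ satisfies the hypotheses of Lemma 8. That lemma gives $C'\subseteq C$ of relative mass $k^{-O(1)}$ with
$$\dim C-\dim C'=\Omega(k^{2/5}/\log k).$$
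But (6) bounds this difference by $O(\Lambda\log k)=O(k^{2/5}/\log^2k)$, a contradiction. ∎

We can now prove the main result.

**Theorem 2.** *Assume **A1–2**. For every $X$ and every $0<\delta<1$, there is a randomized algorithm that makes at most*
$$\tilde O\big((d\log(2dB))^{9/5}\big)\cdot\log(2/\delta)$$
*comparisons and, for every $w\in\mathbb{R}^d$, returns $x^*(w)$ with probability at least $1-\delta$.*

*Proof.* Fix a prior on $\mathcal W$ and run the algorithm of Figure 1, at first without budgets. Call the run *alive* while $x^*\in S$. Given the history and the fact that the run is alive, $\pi$ is the true conditional law of $w$. A sweep never removes $x^*$. So the run can stop being alive only when $x^*$ is shortlisted or pruned.

Set the potentials $H_\pi(\hat g_w)$ and $\Psi(\mu)$ to zero once the run is no longer alive. By concavity of entropy and (5), neither increases in expectation at any step. We count the steps taken while the run is alive.

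- Each shortlisting step captures $x^*$ with probability at least $\xi$. Their expected number is at most $1/\xi$.
- Each pruning step lowers $\dim S$, so there are at most $k$. The probability that a step prunes $x^*$ is less than its drop in dimension divided by $10k$. The total probability of pruning $x^*$ is therefore at most $1/10$.
- By Lemma 1 and Corollary 1, the expected number of query steps is $O(k\log k/\rho)=\tilde O(k^{9/5})$.
- By Lemma 9 and (5), the expected number of sweeps is at most $100k/(\Lambda\theta)=\tilde O(k^{4/5})$.

The dimension of $S$ falls by at most $k$ over the whole run. By Lemma 6, the number of batches therefore exceeds the number of sweeps by at most $2r=O(k^{4/5})$. Each batch, and the first two steps of each sweep, cost $\tilde O(k)$ in expectation. So the expected number of comparisons made while the run is alive is at most some $Q=\tilde O(k^{9/5})$ that does not depend on the prior.

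The run almost surely stops being alive, so $x^*$ is shortlisted with probability at least $0.9$. Now impose budgets of $10Q$ comparisons and $10/\xi$ shortlisted objects. Find the best object in $L$ by Lemma 3, cutting that procedure off at ten times the bound on its expected cost. By Markov's inequality, each of these three cutoffs loses probability at most $0.1$. The resulting algorithm always makes $\tilde O(k^{9/5})$ comparisons, and it succeeds with probability at least $0.6$ under the prior.

There are finitely many rankings and finitely many decision trees of this depth. By the minimax theorem [12], one distribution over such trees succeeds with probability at least $0.6$ on every ranking. Run it $O(\log(2/\delta))$ times and return the best of the outputs. ∎

**Corollary 2.** *For every family of subsets of a $d$-element set and all real weights, a minimum-weight member can be found with probability $1-1/\mathrm{poly}(d)$ using $\tilde O(d^{9/5})$ comparisons between members. The same bound holds for finding the object nearest to an arbitrary reference, among any set of objects whose coordinates have $\mathrm{polylog}(d)$ bits.*

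## 5 Robustness and limitations

Suppose queries may be repeated, and each response is wrong independently with probability at most $p<1/2$. This is the random-errors model of [1]. Deciding each comparison by a majority of $O((1-2p)^{-2}\log(k/\delta))$ responses preserves Theorem 2, with that additional factor in the cost. We make no claim about persistent errors.

Theorem 2 bounds comparisons only. The algorithm is not computationally efficient, and it has a small probability of error. We have also not determined the optimal exponent: Theorems 1 and 2 place it between $1$ and $9/5$.

## A Appendix

### A.1 Proof of Lemma 1

Let $P=\operatorname{conv}X$. A *flag* is a chain of faces $P_0\subset\dots\subset P_d=P$ in which $P_i$ has affine dimension $i$.

In each $i$-dimensional face, choose the average of $i+1$ affinely independent vertices. This point lies in the relative interior of the face. The chosen points define a barycentric subdivision of $P$, with one simplex for each flag. The $i$th vertex of each simplex lies in $\frac1{i+1}\mathbb{Z}^d$, so each simplex has volume at least $1/(d!\,(d+1)!)$. Hence there are at most $d!\,(d+1)!\,B^d=2^{O(k)}$ flags.

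For each proper face, take the sum of the primitive integer inner normals of the facets containing it. This vector lies in the relative interior of the normal cone of the face, and its entries have size $2^{O(k)}$. These vectors define a barycentric subdivision of the normal fan. So every $w$ can be written, for some flag, as
$$w=\sum_{i=0}^{d-1}\lambda_iu_i,\qquad\lambda_i\ge0,$$
where $u_i$ is the vector of $P_i$ and the $u_i$ are linearly independent.

The vertex $P_0$ minimizes every $u_i$, so it is $x^*$. Therefore
$$g_w(x)=\sum_i\lambda_i\,u_i\cdot(x-x^*)$$
is a sum of nonnegative terms. Define $\hat g_w$ by rounding each nonzero $\lambda_i$ down to a power of $1+\eta$. This gives the required inequalities.

By Cramer's rule, each nonzero $\lambda_i$ lies between $2^{-O(dk)}$ and $2^{O(dk)}$. Each rounded coefficient therefore takes $k^{O(1)}$ values. The total number of functions is at most $2^{O(k)}k^{O(d)}=2^{O(k\log k)}$. ∎

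### A.2 Proof of Lemma 3

We use the following sampling argument from [2]. Suppose a rule declares certain objects *settled* by a sorted set. Assume that:

- the members of a set are settled by it;
- enlarging the set unsettles nothing;
- among any $q+1$ distinct objects, one is settled by the others.

Among $2q+1$ independent draws, at most $q$ are then unsettled by the remaining draws. By symmetry, sorting $2q$ draws leaves at most half of the mass unsettled, in expectation. Repeat this on the unsettled objects. The unsettled mass falls below $\varepsilon$ after $O(\log(2/\varepsilon))$ expected rounds, each using $O(q\log q)$ comparisons.

For Lemma 3, include $t$ in every sort and regard it as settled. Suppose $t\prec z_0\prec\dots\prec z_i$ are among the sorted objects, and $x-z_i$ is a signed sum of the vectors $z_j-z_{j-1}$, $1\le j\le i$. Then
$$g(x)\ge g(z_i)-\big(g(z_i)-g(z_0)\big)>g(t),$$
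and we declare $x$ settled. Use the mirror-image rule on the other side of $t$.

Any $k+1$ objects on one side of $t$ have $k$ consecutive differences, which satisfy a nontrivial relation by Lemma 2. Solve for the difference in the relation that is farthest from $t$. This shows that one of the objects is settled by the others. So we may take $q=2k$.

For $N$ given objects, the uniform distribution with $\varepsilon=1/N$ settles all of them. To find the best, choose a uniformly random pivot, keep the objects that precede it, and repeat until none remain. The last pivot is the best object, and the expected number of pivots is $O(\log(2N))$. ∎

### A.3 Proof of Lemma 4

Maintain a convex set $K$, initially $[-1,1]^m$. Let $P=K+[-\gamma/m,\gamma/m]^m$, and let $z$ be the centroid of $P$. Process $Y_1,\dots,Y_J$ in order, without resetting $K$.

While processing $Y_j$, look for $x,y\in Y_j$ such that the vector $h=c(x)-c(y)$ satisfies
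$$|h\cdot z|\le\gamma\qquad\text{and}\qquad \max_{v\in P}h\cdot v-\min_{v\in P}h\cdot v\ge50m\gamma .$$
If there is such a pair, compare it and name its members so that $x\prec y$. Intersect $K$ with $\{v:h\cdot v\le2\gamma\}$, and repeat. When no such pair remains, group the objects of $Y_j$ by the value of $\lfloor c(x)\cdot z/\gamma\rfloor$. This gives $O(m/\gamma)$ groups. If $K$ ever becomes empty, make each unfinished set a single group and stop.

*Cost.* Since $\|h\|_1\le2m$, the new padded body lies in $P\cap\{v:h\cdot(v-z)\le5\gamma\}$. By Grünbaum's theorem [13], a halfspace whose boundary passes through the centroid contains at least $1/e$ of the volume of a convex body.

Under the uniform distribution on $P$, the density of $h\cdot v$ is at most $m$ divided by the length of its range. To see this, compare $P$ with the two cones over its largest section. So the slab $0\le h\cdot(v-z)\le5\gamma$ holds at most a tenth of the volume, and each comparison removes at least a quarter of it.

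The volume of $P$ starts at most $4^m$, and is at least $(2\gamma/m)^m$ while $K$ is nonempty. Hence there are $O(m\log k)$ comparisons.

*Correctness.* Suppose $Y_1\cup\dots\cup Y_j$ fits at scale $s$ with vector $u$. The case $s=0$ is trivial. Otherwise $u/s$ remains in $K$ until $Y_j$ is finished. For $x,y$ in one group of $Y_j$, we then have $|h\cdot u/s|\le\gamma+50m\gamma$. Adding the two fitting errors gives $|g(x)-g(y)|\le53m\gamma s$. ∎

### A.4 Proof of Lemma 5

Apply Lemma 4 to $Y$ and choose a representative of each group. We anchor the representatives using the sampling argument of Appendix A.2. The parameter $q=O(m\log k)$ is fixed below.

Declare $x$ settled, with anchor $z_i$, if there are sorted objects $z_0\prec\dots\prec z_i$ with $i<q$ such that
$$c(x)-c(z_i)=\sum_{j=1}^i\alpha_jh_j+e,\qquad h_j=c(z_j)-c(z_{j-1}),\quad|\alpha_j|\le\tfrac12,\quad\|e\|_\infty\le\gamma/m. \tag{7}$$
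If $Y$ fits at scale $s$, then (7) implies
$$|g(x)-g(z_i)|\le\tfrac12\big(g(z_i)-g(z_0)\big)+(q+3)\gamma s .$$

We must show that any $z_0\prec\dots\prec z_q$ include an object settled by its predecessors. Put
$$A_i=(\gamma/m)^2I+\sum_{j\le i}h_jh_j^{\mathsf T}.$$
Suppose that $h_{i+1}^{\mathsf T}A_i^{-1}h_{i+1}\le1/4$ for some $i<q$, and put $v=A_i^{-1}h_{i+1}$. Then
$$h_{i+1}=\sum_{j\le i}(h_j\cdot v)h_j+(\gamma/m)^2v,\qquad \sum_{j\le i}(h_j\cdot v)^2+(\gamma/m)^2\|v\|_2^2\le\tfrac14 .$$
This gives (7) for $x=z_{i+1}$.

If there is no such $i$, then $\det A_i$ grows by a factor of at least $5/4$ at every step. Hence
$$(5/4)^q\le\big(1+4qm^3/\gamma^2\big)^m ,$$
which fails for a suitable $q=O(m\log k)$.

There are $k^{O(1)}$ representatives, so all are settled after $O(\log k)$ expected rounds. Sort all the sampled objects together, and give each object the anchor of its representative. The total additive error is at most $(53m+q+3)\gamma s\le k^2\gamma s$. ∎

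### A.5 Proof of Lemma 7

Since no pair is undecided, each pair in the support of $\mu$ can be oriented as $x\to y$ so that $\pi\{g(x)>\kappa g(y)\}\le\rho$.

Every set of mass $W>0$ contains a *pivot*: an object whose in-neighbors and out-neighbors within the set each have mass at most $3W/4$. To see this, let $A$ consist of the members whose out-neighbors have mass greater than $3W/4$. If $A$ is nonempty, averaging gives a member of $A$ that, together with its in-neighbors in $A$, has mass at least $\mu(A)/2$. So $\mu(A)<W/2$. The same holds with the directions reversed, and some member therefore lies in neither set.

Place the in-neighbors of the pivot before it and its out-neighbors after it. Recurse on every set of mass greater than $\xi$. The resulting tree has depth at most $\ell=\Theta(\log k)$. The slices are the pivots and the nonempty terminal sets. There are $k^{O(1)}$ of them, and each has mass at most $\xi$.

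Call $x$ *sound* for $w$ if, for every pivot $p$ above it in the tree,

- $g(x)\le\kappa g(p)$ when $x$ was placed before $p$, and
- $g(p)\le\kappa g(x)$ when $x$ was placed after $p$.

Each fixed $x$ is unsound with probability at most $\ell\rho$. If $x$ and $y$ are sound and $x$ lies in an earlier slice, the pivot at their lowest common ancestor shows that $g(x)\le\kappa^2g(y)$.

Let $F_w(s)$ be the largest gap of a sound object in slices $1,\dots,s$, or zero if there is none. For $x$ in slice $s$, put $F_w(x)=F_w(s)$. A sound $x$ in slice $s$ satisfies
$$F_w(s-1)/\kappa^2\le g(x)\le F_w(s).$$
Since $\kappa^{-3}\ge1-1/(10k)$, such an $x$ is regular unless $F_w(s)>\kappa F_w(s-1)$.

Nonzero gaps lie in $[1,2^{O(k)}]$. So for each $w$ there are only $O(k/\eta)=O(k^2)$ slices with such a jump, and their total mass is $O(k^{-3})$. Let $\iota'(x)$ be the $\pi$-probability that the slice of $x$ has a jump. Then
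$$\iota(x)\le\ell\rho+\iota'(x),\qquad \mathbb{E}_{x\sim\mu}\,\iota'(x)=O(k^{-3}).$$
Markov's inequality gives $\mu\{x:\iota'(x)>\rho\}=O(k^{-2})$. The lemma follows with $\bar\rho=(\ell+1)\rho$. ∎
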